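# The Entropy of the Marriage Problem and the Cost of the $k$-th Best Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the marriage, or random assignment, problem $n$ men are paired with $n$ women, and every possible couple carries an independent cost. For exponential costs of mean one, a replica calculation of Nieuwenhuizen predicts that the entropy at temperature $T/n$ is $\zeta(3)nT^2/3$ for small $T$. We prove this law whenever $T\to0$ and $nT^2\to\infty$, however slowly.

This determines the near-degeneracy of the optimum. For the same costs, if $k\to\infty$ and $\log k=o(n)$, the $k$-th best assignment exceeds the best one by $(1+o(1))\sqrt{4/(3\zeta(3))}\,(\log k/n)^{3/2}$ in probability. If also $\log k\gg(\log n)^2$, the formula holds for all nonnegative costs whose distribution function is continuous and equals $x+O(x^2)$ near zero. The constant $\zeta(3)$ comes from men who hesitate between three women.

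## I. Introduction

The marriage problem asks for the cheapest way to pair $n$ men with $n$ women when each couple has a random cost. Its ground state is well understood. The replica analysis goes back to Orland [2] and to Mézard and Parisi [3]. For exponential costs of mean one, Aldous [4] proved that the optimal cost tends to $\zeta(2)$, and its exact mean was found in [5, 6]. Mordant [7] recently proved a central limit theorem for uniform costs.

Much less is known about the states just above the optimum. Nieuwenhuizen [1] expanded the replica symmetric equations in the scaled temperature $T$, for equal groups without bachelors. After several cancellations he arrived at the entropy
$$S\approx\tfrac13\zeta(3)\,nT^2 .$$
He took this as evidence for replica symmetry, and thereby for an at most polynomial degeneracy of the optimum. Low-lying excitations of matchings were later studied by numerical and cavity methods [8, 9].

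With continuous costs the optimum is unique, so the question of degeneracy is a quantitative one: how many assignments lie within a given cost of the best?

Talagrand [10] treated unequal groups at high temperature. The strongest result we know of is due to Shkrob [11]. He obtains the limiting free energy at every fixed $T$ in terms of a distributional fixed point, and deduces the exponential growth rate of the number of assignments within a fixed cost of the optimum. Such a limit determines the entropy up to $o(n)$. It cannot distinguish $n^{10}$ assignments from $e^{\sqrt n}$.

Here we prove Nieuwenhuizen's law, for exponential costs, throughout the range $n^{-1/2}\ll T\ll1$. This gives the excess cost of the $k$-th best assignment, with its constant, for every diverging subexponential $k$.

Section II discusses the scales and states the results. Section III shows that the entropy equals the Bethe entropy up to $o(nT^2)$. Section IV evaluates the latter and completes the proofs. A discussion follows, and an estimate on random graphs is proved in the appendix.

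## II. Scaling analysis and results

Let $c_{ij}$, $1\le i,j\le n$, be independent exponentials of mean one. An assignment $\pi$ has energy $\mathcal H(\pi)=\sum_i c_{i\pi(i)}$. Let $E_1<E_2<\cdots$ be the $n!$ energies. Put
$$t=T/n,\qquad M=nT^2 .$$
Our $T$ is the scaled temperature $\hat T$ of [1]. Let $\mu(\pi)\propto e^{-\mathcal H(\pi)/t}$ be the Gibbs measure, with averages $\langle\cdot\rangle$. Writing $\operatorname{Ent}$ for Shannon entropy, define
$$\Phi=\log\sum_\pi e^{-(\mathcal H(\pi)-E_1)/t},\qquad U=\langle\mathcal H\rangle-E_1,\qquad S=\operatorname{Ent}(\mu)=\Phi+U/t. \tag{1}$$

The scale $M$ can be guessed as follows. The best options of a man are spaced by about $1/n$. He therefore hesitates between two women with probability of order $T$, and between three with probability of order $T^2$. Two-way hesitations form chains along which one choice forces all the others. Entropy arises at the roughly $nT^2$ places where chains branch.

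**Theorem 1.** *If $n\to\infty$, $T\to0$ and $nT^2\to\infty$, then, in $L^1$,*
$$\frac{S}{nT^2}\to\frac{\zeta(3)}3,\qquad \frac{\Phi}{nT^2}\to\frac{\zeta(3)}9,\qquad \frac U{T^3}\to\frac{2\zeta(3)}9. \tag{2}$$

**Theorem 2.** *Let $\mathcal N(E)=\#\{\pi:\mathcal H(\pi)\le E_1+E\}$. If $E\to0$ and $n^{3/2}E\to\infty$, then in probability*
$$\frac{\log\mathcal N(E)}{nE^{2/3}}\to\Big(\frac{3\zeta(3)}4\Big)^{1/3}. \tag{3}$$
*If $k\to\infty$ and $\log k=o(n)$, then in probability*
$$\frac{E_k-E_1}{(\log k/n)^{3/2}}\to\sqrt{\frac4{3\zeta(3)}}=1.053\ldots \tag{4}$$

**Theorem 3.** *Let the costs instead be independent and nonnegative, with a common continuous distribution function equal to $x+O(x^2)$ as $x\downarrow0$. Then (4) holds provided that $\log k/(\log n)^2\to\infty$ and $\log k=o(n)$.*

Throughout, $n$ is large, and $C,c$ are positive constants that are absolute unless they carry a subscript.

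Let $p$ be a probability vector, and let $\nu$ be a law on the perfect matchings of a bipartite multigraph, with edge marginals $p_e$. Put
$$\varphi(x)=-x\log x+(1-x)\log(1-x),\qquad h(p)=\sum_j\varphi(p_j),\qquad B(\nu)=\sum_e\varphi(p_e). \tag{5}$$
The Bethe entropy $B$ is thus the sum of $h$ over the men. We use two known facts.

* The function $h$ is nonnegative and concave on every simplex (Vontobel [12]).
* For a positive matrix $A$ and a doubly stochastic matrix $p$, one has $\log\operatorname{per}A\ge\sum p_{ij}\log A_{ij}+\sum\varphi(p_{ij})$ (Gurvits [14], from Schrijver's inequality [13]).

Taking $A_{ij}=e^{-c_{ij}/t}$ and the Gibbs marginals in the second fact gives
$$S\ge B(\mu). \tag{6}$$

## III. The partition sum and real replicas

### A. The tree of the ground state

We describe the costs through a shortest-path tree, as in [7]. The exponential spacings below appear in [6, 7]. We include their derivation because we need the exact law of the tree.

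Name each man after his partner in the optimal assignment, and let $\rho$ be the name given to man 1. Give the arc $x\to y$ the length $c_{xy}-c_{xx}$. By optimality there is no negative cycle. Let $-v_x$ be the distance from $x$ to $\rho$, let $g(x)$ be the next vertex on the shortest path, and put $g(\rho)=\rho$. With $u_x=c_{xx}-v_x$,
$$r(x,y):=c_{xy}-u_x-v_y\ge0,\qquad r(\pi):=\sum_xr(x,\pi(x))=\mathcal H(\pi)-E_1 . \tag{7}$$
The reduced cost $r(x,y)$ vanishes for $y\in\{x,g(x)\}$. All other arcs are called *free*.

Shifting partners along the tree path from $j$ to $\rho$ matches the men other than man 1 to the women other than $j$, at zero reduced cost. Hence
$$-v_j=\text{const}+\text{(optimal cost with man 1 and woman $j$ removed)}. \tag{8}$$

Renumber so that $v_1>\dots>v_n$, and move a constant between $u$ and $v$ so that $v_1=0$. Define
$$\Lambda(s)=\sum_y(s+v_y)^+,\qquad \sigma_x=e^{-\Lambda(-v_x)},\qquad G(x)=\int_{-v_x}^\infty e^{-\Lambda(s)}ds,\qquad P(x,y)=\frac{G(x\vee y)}{\sigma_x}.$$
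The matrix $P$ is stochastic, since $\sum_yG(x\vee y)=\int_{-v_x}^\infty\Lambda'e^{-\Lambda}=\sigma_x$. Note that $\sigma_1=1$.

**Lemma 1.**

*(a) The numbers $1-\sigma_2<\dots<1-\sigma_n$ are distributed as the order statistics of $n-1$ independent uniform variables on $[0,1]$.*

*(b) Given $v$, a rooted tree $g$ has probability $n\prod_xP(x,g(x))$, and $\rho$ has law $P(1,\cdot)$.*

*(c) Given $v$ and $g$, the free arcs satisfy $r(x,y)\ge\xi_{xy}$, where the $\xi_{xy}$ are independent exponentials of mean one.*

*Proof.* Fix the optimal assignment, the numbering and the tree. The $2n-1$ couples of zero reduced cost form a spanning tree of $K_{n,n}$. Their costs $u_x+v_y$ therefore depend on $(u,v)$ with unit Jacobian, and they must be nonnegative. On a free arc, the conditions $c_{xy}\ge0$ and $r(x,y)\ge0$ say that $c_{xy}=(u_x+v_y)^++\xi_{xy}$ with $\xi_{xy}\ge0$. Conversely, these conditions certify the optimum and the shortest paths, which are almost surely unique.

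In these coordinates the density is proportional to $\exp(-\sum_x\Lambda(u_x)-\sum\xi_{xy})$. This proves (c). Integrating over $u_x\ge-v_{x\vee g(x)}$ shows that $(v,g)$ has density proportional to $\prod_xG(x\vee g(x))$.

To sum over $g$ we use a form of the bijections of Joyal [16] and Eğecioğlu–Remmel [17]. Mark a vertex, and cut its path to the root after every term that exceeds all later terms. Each block then ends with its maximum. Redirect that maximum to the first vertex of its block.

This is a bijection from marked rooted trees to all maps $[n]\to[n]$. Its inverse lists the cycles by decreasing maxima. It preserves the product, because a redirected vertex $x$ contributes $G(x)$ both before and after. Thus
$$n\sum_g\prod_xG(x\vee g(x))=\prod_x\sigma_x=\exp\Big(-\sum_kk(n-k)(v_k-v_{k+1})\Big).$$
This gives the law of $g$. It also shows that the variables $\log(\sigma_k/\sigma_{k+1})=k(v_k-v_{k+1})$ are independent exponentials of rates $n-k$, which is (a).

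Finally, for a fixed undirected tree the product depends on the root only through the factor $G(\rho)=P(1,\rho)$. ∎

A *forest* $F$ is a set of arcs with distinct tails and without loops or cycles. Put $P(F)=\prod_{(x,y)\in F}P(x,y)$.

**Lemma 2.** *There is a function $\Gamma\ge1$ of $(v,\rho)$ with $\mathbb E\log\Gamma\le C$ such that, for every forest $F$,*
$$\mathbb E\big[\Gamma^{-1}\mathbf 1\{F\subset g\}\mid v\big]\le P(F).$$

*Proof.* Fix $v$ and $x$. Let $D\in[n]$ satisfy $\mathbb P(D\ge k)=\sigma_{k\vee x}/\sigma_x$, which is at least $\sigma_k$. Since $\Lambda'=k$ between $-v_k$ and $-v_{k+1}$,
$$P(x,y)=\mathbb E\big[\mathbf 1\{y\le D\}/D\big]\ge\sigma_y/n. \tag{9}$$
Let $\kappa=\max_{1\le k<n}n(1-\sigma_{k+1})/k$. By Lemma 1(a) and Chernoff's bound, $\mathbb P(\kappa>s)\le\sum_ke^{-csk}$ for $s\ge4$. Hence $\mathbb E\kappa^2\le C$. We have $\mathbb P(D\le k)\le\kappa k/n$ for $k<n$, so with an independent copy $D'$,
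$$\sum_yP(x,y)^2=\mathbb E\frac1{D\vee D'}=\frac1n+\sum_{k<n}\frac{\mathbb P(D\le k)^2}{k(k+1)}\le\frac{1+\kappa^2}n. \tag{10}$$

Take $\Gamma=e^{1+\kappa^2/2}\,n/\rho$. By Lemma 1(b), (10) and Cauchy–Schwarz, $\mathbb P(\rho\le k)\le C\sqrt{k/n}$. Therefore $\mathbb E\log\Gamma\le C$. Since $D\ge x$, we also have $P(x,x)\le1/x$. It remains to prove
$$\sum_{g\supset F}\ \prod_{x\ne\rho}P(x,g(x))\le e^{1+\kappa^2/2}P(F). \tag{11}$$

Let $f(y)$ be the end of the $F$-path from $y$. On the vertices that are not tails of $F$, define the stochastic matrix $Q(x,x')=\sum_{y:f(y)=x'}P(x,y)$. Let its eigenvalues be $\lambda_1=1,\lambda_2,\ldots$. By the matrix-tree theorem, the left side of (11) equals $P(F)\prod_{i\ge2}(1-\lambda_i)$.

Matrix products taken in either order have the same nonzero eigenvalues. So those of $Q$ are those of the $n\times n$ matrix $(P(f(y),y'))_{y,y'}$. Schur's inequality and (10) give $\sum_{i\ge2}|\lambda_i|^2\le\kappa^2$. Moreover $\sum_{i\ge2}\lambda_i=\operatorname{tr}Q-1\ge-1$. Now (11) follows from $|1-\lambda|\le\exp(-\operatorname{Re}\lambda+|\lambda|^2/2)$. ∎

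Let $\mathcal G=\{\sigma_{\lceil n/2\rceil}\ge1/4\}$. By Lemma 1(a), $\mathbb P(\mathcal G^c)\le e^{-cn}$. On $\mathcal G$, (9) shows that the next lemma applies to steps taken with $P$. It also applies to uniform draws.

**Lemma 3.** *Suppose that, given the past, each of a sequence of draws from $[n]$ takes each value $y\le\lceil n/2\rceil$ with probability at least $1/(4n)$. For $\ell\le n$, the first $\ell$ draws contain at most $m$ repeats with probability at most $Ce^{m-c\ell^2/n}$.*

*Proof.* We may arrange that each draw is, independently of the past and with a fixed probability of at least $1/8$, a *special* draw that is uniform on $\{1,\dots,\lceil n/2\rceil\}$. Put $k=\lfloor\ell/32\rfloor$. The bound is trivial if $m\ge k/2$, so assume $m<k/2$.

Except with probability $e^{-c\ell}$, there are at least $2k$ special draws. If there are at most $m$ repeats, the first $k$ of them take at least $k/2$ values, and at most $m$ of the next $k$ fall among these values. By the exponential Markov inequality, this has probability at most $e^m(1-ck/n)^k$. ∎

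### B. The sum over networks

A *network* $H$ is a possibly empty union of directed cycles of length at least two. Let $L(H)$ be its number of vertices, $m(H)$ its number of free arcs, and $r(H)$ the sum of its reduced costs. The nontrivial cycles of an assignment form a network, and so do those of several assignments taken together.

For a bipartite multigraph, define the *defect*
$$\Delta=\sup_\nu\,[\operatorname{Ent}(\nu)-B(\nu)],$$
where $\nu$ runs over all laws on its perfect matchings. We write $\Delta(H)$ for the defect of the graph formed by the couples $(x,y)\in H$ and the couples $(x,x)$ with $x$ a vertex of $H$.

**Lemma 4.** *Take an undirected bipartite forest with a perfect matching, and attach $m\ge1$ half-edges, called ports, to each side. Suppose that every vertex has degree at least two, counting ports. Join the ports of the two sides by a uniformly random bijection. Then, for every $\gamma\ge0$, the resulting multigraph satisfies $\mathbb Ee^{\gamma\Delta}\le C_\gamma e^m$.*

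The proof is in the appendix. The bound does not depend on the size of the forest.

**Lemma 5.** *On $\mathcal G$, for $m\ge1$, $\gamma\ge0$ and $0<q\le1/2$,*
$$\mathbb E\Big[\Gamma^{-1}\sum_{H:\,m(H)=m}e^{-r(H)/t+qL(H)+\gamma\Delta(H)}\ \Big|\ v\Big]\le C_\gamma\Big(\frac{e^2T}q\Big)^me^{Cnq^2}. \tag{12}$$

*Proof.* Split $H$ into a forest $F\subset g$ and free arcs $(x_i,y_i)$, $1\le i\le m$. Ordering the free arcs costs a factor $1/m!$. By Lemmas 1(c) and 2, the expectation replaces $\Gamma^{-1}e^{-r(H)/t}$, together with the indicator of this splitting, by at most $t^mP(F)$.

Every vertex of $H$ has an incoming arc. So the vertex set $V$ is the union of the $F$-paths from $y_1,\dots,y_m$. Put $L=|V|$. Call a vertex of $V$ *terminal* if it is not a tail of $F$, and let $a$ be the number of terminal vertices. Every vertex also has an outgoing arc, so each terminal vertex occurs among the $x_i$. Given $(F,y)$, the number of vectors $x\in V^m$ with this property is at most $m!\,L^{m-a}/(m-a)!$.

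This set of vectors is invariant under permutations of the coordinates. The couples $(z,z)$, $z\in V$, together with $F$ form a bipartite forest. With ports at the men $x_i$ and the women $y_i$, it satisfies the hypotheses of Lemma 4. Averaging over permutations therefore bounds the left side of (12) by
$$C_\gamma e^mt^m\sum_{(F,y)}P(F)\,e^{qL}\frac{L^{m-a}}{(m-a)!}. \tag{13}$$

We write this sum as an expectation. Run $m$ walks in succession, each from a uniform starting point. At a new vertex a walk stops with probability $q$, and otherwise steps according to $P$. At a vertex already visited by any of the walks, it stops. The outcome $(F,y)$ has probability $n^{-m}q^a(1-q)^{L-a}P(F)$. Hence (13) is at most
$$C_\gamma\Big(\frac{eT}q\Big)^m\mathbb E_{\rm walks}\Big[(1-q)^{-L}e^{qL}\frac{(qL)^{m-a}}{(m-a)!}\Big]\le C_\gamma\Big(\frac{eT}q\Big)^m\mathbb E_{\rm walks}\,e^{4qL}.$$

The walks make at most $m$ repeats. Continuing the sequence with uniform draws, Lemma 3 gives $\mathbb P(L\ge\ell)\le Ce^{m-c\ell^2/n}$. Integrating this tail yields $\mathbb E_{\rm walks}e^{4qL}\le Ce^{m+Cnq^2}$. ∎

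Define
$$W_\gamma(T)=\sum_He^{-r(H)/t+TL(H)+\gamma\Delta(H)}.$$
For $T\le1/(4e^2)$, take $q=2e^2T$ in (12) and sum over $m$. This gives $\mathbb E[\mathbf 1_{\mathcal G}W_\gamma/\Gamma]\le C_\gamma e^{CM}$. On $\mathcal G^c$ we use the deterministic bound $\log W_\gamma\le C_\gamma n^2$. Jensen's inequality and $\mathbb E\log\Gamma\le C$ then give
$$\mathbb E\log W_\gamma(T)\le CnT^2+C_\gamma. \tag{14}$$
It is essential that the coefficient of $nT^2$ does not depend on $\gamma$.

### C. Reduction to the Bethe entropy

From here until Theorem 1 is proved, $T\to0$ and $M\to\infty$.

**Proposition 6.** *We have $\mathbb ES\le CM$, $\ \mathbb E\langle L\rangle\le CnT$, and $\mathbb E|S-B(\mu)|=o(M)$.*

*Proof.* For any random network $H$ and any function $w$, Gibbs' inequality says
$$\operatorname{Ent}(H)+\langle w(H)\rangle\le\log\sum_{H'}e^{w(H')}. \tag{15}$$
Apply it to the network of one Gibbs sample, with the exponent of $W_0(2T)$:
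$$S-U/(2t)+2T\langle L\rangle\le\log W_0(2T).$$
Since $U/t\le S$, the first two claims follow from (14).

Now fix the costs and an integer $k$. Let $\pi_1,\dots,\pi_k$ be independent Gibbs samples, and let $H$ be the union of their networks. By independence, the mutual informations satisfy $\sum_iI(\pi_i;H)\le\operatorname{Ent}(H)$. By symmetry, $I(\pi_1;H)\le\operatorname{Ent}(H)/k$.

Given $H$, the assignment $\pi_1$ is a perfect matching of the graph of $H$ and is the identity elsewhere. The definition of $\Delta$ and the concavity of $B$ give $\operatorname{Ent}(\pi_1\mid H)\le B(\mu)+\langle\Delta(H)\rangle$. Therefore
$$S-B(\mu)\le\frac1k\Big(\operatorname{Ent}(H)+k\langle\Delta(H)\rangle\Big).$$

Apply (15) with the exponent of $W_k(k^{1/3}T)$, and use $\langle r(H)\rangle\le kU$. We get
$$S-B(\mu)\le\frac1k\Big(k^{2/3}\,\frac Ut+\log W_k(k^{1/3}T)\Big).$$
By (14), the right side has mean at most $Ck^{-1/3}M+C_k$. The left side is nonnegative by (6). Let $n\to\infty$ and then $k\to\infty$. ∎

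## IV. Low temperatures

### A. The choice of one man

We return to the original names of the men and women. Write $p_{ij}$ for the Gibbs marginals and $h_i=\sum_j\varphi(p_{ij})$, so that $B(\mu)=\sum_ih_i$.

Let $Z_j$ be the partition sum at temperature $t$ with man 1 and woman $j$ removed. The cavity fields $X_j=t\log Z_j$ do not depend on the first row of costs, and
$$p_{1j}\propto e^{-y_j/t},\qquad y_j=c_{1j}-X_j .$$
Let $y_*=y_J$ be the smallest $y_j$, so that $J$ is the favourite of man 1. Put
$$d=\#\{j:y_*+X_j>0\},\qquad w_1=(d/n)^2,\qquad b_j=e^{-(y_j-y_*)/t}\quad(j\ne J).$$
We call the $d$ women counted here *eligible*. They include $J$. Define $w_i$ in the same way for man $i$.

Let $\mathcal F$ be generated by the other rows, $J$ and $y_*$. Given $\mathcal F$, the differences $y_j-y_*$, $j\neq J$, are independent. Each is a mean-one exponential plus the negative part $(y_*+X_j)^-$. Thus, for $\alpha>0$,
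$$\mathbb E[b_j^\alpha\mid\mathcal F]\le\frac t\alpha\,e^{-\alpha(y_*+X_j)^-/t}. \tag{16}$$
Given the other rows, $y_*$ has hazard rate at most $n$, and hence density at most $n$.

**Lemma 7.** *We have*
$$\mathbb E\big|\mathbb E[h_1\mid\mathcal F]-\zeta(3)T^2w_1\big|\le CT^2(T+1/n),\qquad \mathbb E\big[h_1\log(1/p_{1J})\big]\le CT^2 .$$

*Proof.* For $b,b'\in[0,1]$, let $\hat h(b,b')$ be the value of $h$ at the probability vector proportional to $(1,b,b')$. The function $\varphi$ is $\frac12$-Hölder, and $h$ vanishes on every vector with at most two nonzero entries. Order the weights as $b_{(1)}\ge b_{(2)}\ge\cdots$. Dropping the smaller weights gives
$$\hat h(b,b')\le C\sqrt{b\wedge b'},\qquad h_1\le C\sum_{l\ge2}\sqrt{b_{(l)}},\qquad |h_1-\hat h(b_{(1)},b_{(2)})|\le C\sum_{l\ge3}\sqrt{b_{(l)}} .$$
For $l\ge3$, the weight $b_{(l)}$ is the smallest in $l-1$ pairs and in $\binom{l-1}2\ge l/3$ triples. Consequently
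$$h_1\le C\sum_{i<j}(b_ib_j)^{1/4},\qquad \Big|h_1-\sum_{i<j}\hat h(b_i,b_j)\Big|\le C\sum_{i<j<l}(b_ib_jb_l)^{1/6}. \tag{17}$$
Since $\log(1/p_{1J})\le\sum b_j$, the second claim follows from (16) and (17).

By (16), the sum over triples has mean $O(T^3)$. Pairs containing an ineligible woman contribute at most
$$CT^2\cdot\frac1n\sum_j\mathbb E\big[e^{(y_*+X_j)/(4t)}\mathbf 1\{y_*+X_j\le0\}\big]\le CT^3,$$
by the bound on the density of $y_*$. Each of the $\binom{d-1}2$ eligible pairs has conditional mean $t^2(I_0+O(t))$, where
$$I_0=\int_0^\infty\!\!\int_0^\infty\hat h(e^{-z},e^{-z'})\,dz\,dz'.$$
It remains to show that $I_0=2\zeta(3)$.

On the simplex $p_0+p_1+p_2=1$ we have $dz\,dz'=dp_1dp_2/(p_0p_1p_2)$. The quadrant corresponds to the third of the simplex on which $p_0$ is largest. Let $p$ have the Dirichlet law with parameters $(\theta,\theta,\theta)$, whose normalizing constant is asymptotic to $\theta^2/3$ as $\theta\downarrow0$. Monotone convergence gives $\mathbb Eh(p)/\theta^2\to I_0$.

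On the other hand, each $p_i$ has law $\mathrm{Beta}(\theta,2\theta)$. With $\psi$ the digamma function,
$$\mathbb Eh(p)=-\psi(1+3\theta)+2\psi(1+2\theta)-\psi(1+\theta)=2\zeta(3)\theta^2+O(\theta^3).\qquad∎$$

### B. The number of eligible partners

A superscript $0$ denotes the same quantities at zero temperature. There $-X_j^0$ is the optimal cost without man 1 and woman $j$, and $J^0$ is the optimal partner of man 1.

**Lemma 8.** *We have $\mathbb P(J\ne J^0)\to0$, and $\frac1n\sum_iw_i\to\frac13$ in $L^1$.*

*Proof.* If $J\ne J^0$, then $p_{1J^0}\le1/2$. By symmetry and Proposition 6,
$$\mathbb P(J\ne J^0)\le2\,\mathbb E\langle L\rangle/n\to0.$$

Next consider any pair of field vectors $(X,X')$ independent of a given row $(c_j)$. We claim that, for $0<\delta<1$,
$$\mathbb E|d-d'|/n\le2\delta+4\,\mathbb P(J\ne J')/\delta. \tag{18}$$
Put $a_j=X_j+\min_{l\ne j}(c_l-X_l)$. Then $J=j$ exactly when $c_j<a_j$, and $d=\#\{j:a_j>0\}$. Since $a_j$ has density at most $n$, we have $\mathbb P(0<a_j\le\delta/n)\le\delta$.

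Suppose that $a_j>\delta/n$ and $a_j'\le0$. The independent event $c_j<\delta/n$, which has probability at least $\delta/(2n)$, then forces $J=j\ne J'$. Summing over $j$, and exchanging the roles of $X$ and $X'$, proves (18).

It follows that $\mathbb E|w_1-w_1^0|\to0$, so it suffices to treat the $w_i^0$. By (8), the fields $X^0$ equal $v$ up to a constant. Given the other rows, therefore,
$$\mathbb P(d^0\ge k)=e^{-\Lambda(-v_k)}=\sigma_k.$$
By Lemma 1(a), $\max_k|\sigma_k-(1-k/n)|\to0$ in probability. Hence
$$\mathbb E[w_1^0\mid\text{other rows}]\to\tfrac13\quad\text{in }L^1. \tag{19}$$

Replace the first row by an independent copy. Among the other men, the optimum changes only along one path of $g$. By Lemmas 2 and 3, on $\mathcal G$,
$$\mathbb E\big[\Gamma^{-1}\#\{\text{paths of $\ell$ arcs in }g\}\mid v\big]\le Cne^{-c\ell^2/n}.$$
So $g$ has height at most $n^{2/3}$ with probability tending to one. By symmetry, man 2 keeps his partner with probability tending to one.

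Let $\tilde w_2^0$ be the new value of $w_2^0$. Applying (18) to the second row gives $\mathbb E|w_2^0-\tilde w_2^0|\to0$. But $\tilde w_2^0$ does not depend on the original first row. Thus (19) implies $\mathbb E[(w_1^0-\frac13)(w_2^0-\frac13)]\to0$, and the lemma follows by symmetry. ∎

### C. The entropy at low temperatures

Proposition 6 and Lemmas 7 and 8 already give $\mathbb ES/M\to\zeta(3)/3$. To exclude fluctuations of order $M$ we need one more inequality.

**Lemma 9.** *For every bounded, nondecreasing Lipschitz function $\chi$,*
$$\limsup\ \mathbb E\Big[\Big(\frac SM-\frac{\zeta(3)}3\Big)\chi\Big(\frac\Phi M\Big)\Big]\le0 .$$

*Proof.* Let $\Phi_J$ be the analogue of $\Phi$, at the same $t$, with man 1 and woman $J$ removed. It is $\mathcal F$-measurable. The full partition sum equals $e^{-c_{1J}/t}Z_J/p_{1J}$. Also $E_1\le c_{1J}-X_J^0$, with equality if $J=J^0$. Hence
$$\Phi\le\Phi_J+\log(1/p_{1J})\ \text{ always},\qquad \Phi_J\le\Phi\ \text{ if }J=J^0. \tag{20}$$
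Proposition 6, symmetry, (20) and Lemmas 7 and 8 now give
$$\begin{aligned}
\mathbb E\big[(S/M)\chi(\Phi/M)\big]&=T^{-2}\,\mathbb E\big[h_1\chi(\Phi/M)\big]+o(1)\\
&\le T^{-2}\,\mathbb E\big[h_1\chi(\Phi_J/M)\big]+O(1/M)+o(1)\\
&=\zeta(3)\,\mathbb E\big[w_1\chi(\Phi_J/M)\big]+o(1)\\
&\le\zeta(3)\,\mathbb E\big[w_1\chi(\Phi/M)\big]+o(1).
\end{aligned}$$
By symmetry, $w_1$ in the last line may be replaced by $\frac1n\sum_iw_i$, which tends to $\frac13$. ∎

*Proof of Theorem 1.* Differentiating (1) gives $d(T\Phi)/dT=S$. Put $T_s=e^sT$ and
$$f(s)=\frac{\Phi(T_s)}{nT_s^2}-\frac{\zeta(3)}9,\qquad Y(s)=\frac{S(T_s)}{nT_s^2}-\frac{\zeta(3)}3 .$$
Then $f'=Y-3f$. Let $\Psi(x)=\sqrt{1+x^2}-1$. Its derivative is bounded, increasing and Lipschitz, and $x\Psi'(x)\ge\Psi(x)$. For fixed $s_0>0$ it follows that
$$\mathbb E\Psi(f(0))\le e^{-3s_0}\,\mathbb E\Psi(f(-s_0))+\int_{-s_0}^0e^{3s}\,\mathbb E\big[Y(s)\Psi'(f(s))\big]\,ds .$$
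Since $0\le\Phi\le S$, Proposition 6 bounds both expectations on the right, in absolute value, by an absolute constant once $n$ is large. By Lemma 9 and Fatou's lemma,
$$\limsup\mathbb E\Psi(f(0))\le Ce^{-3s_0}.$$
As $s_0$ is arbitrary, $\Phi/M\to\zeta(3)/9$ in $L^1$.

The entropy increases with $T$. So $S(T)$ lies between the values of
$$\frac{a\Phi(aT)-\Phi(T)}{a-1}$$
at any $a<1$ and any $a>1$. Divided by $M$, this quotient tends to $(a^2+a+1)\zeta(3)/9$ in $L^1$. Letting $a\to1$ gives the limit for $S$. The limit for $U=t(S-\Phi)$ follows, since $tM=T^3$. ∎

### D. The number of nearly optimal assignments

*Proof of Theorem 2.* Put $e_0=2\zeta(3)/9$. We always have $\log\mathcal N(E)\le\Phi+E/t$. Choosing $T$ with $e_0T^3=E$ gives
$$\log\mathcal N(E)\le(\zeta(3)/3+o_{\mathbb P}(1))\,nT^2,$$
which is the upper bound in (3).

For the lower bound, fix $\varepsilon>0$ and choose $T$ with $(e_0+\varepsilon)T^3=E$. For fixed small $\lambda$ of either sign, Theorem 1 gives
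$$\log\langle e^{\lambda r(\pi)/t}\rangle=\Phi\big(T/(1-\lambda)\big)-\Phi(T)=M\big(e_0\lambda+O(\lambda^2)+o_{\mathbb P}(1)\big).$$
By the exponential Markov inequality, with probability tending to one at least half of $\mu$ is carried by assignments with $|r(\pi)/T^3-e_0|\le\varepsilon$. Each of them has Gibbs weight at most $e^{-\Phi-(e_0-\varepsilon)M}$. So, with probability tending to one,
$$\log\mathcal N(E)\ge(\zeta(3)/3-2\varepsilon)\,nT^2.$$
Letting $\varepsilon\to0$ proves (3).

Finally, $E_k-E_1\le E$ exactly when $\mathcal N(E)\ge k$. Applying (3) with $E=(1\pm\varepsilon)\sqrt{4/(3\zeta(3))}\,(\log k/n)^{3/2}$ gives (4). ∎

### E. Other cost distributions

*Proof of Theorem 3.* By the quantile coupling, the new costs are $\phi(c_{ij})$, where $\phi$ is nondecreasing and $|\phi(x)-x|\le Kx^2$ for small $x$. Let $r'(\pi)$ be the new cost of $\pi$ minus the new cost of the old optimum. Put $T=(\log k/n)^{1/2}$, and use the notation of Section III.

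Let $A=\max_{x,y}(u_x+v_y)^+$. Since $u_x\le c_{xy}-v_y$ for all $y$,
$$A\le\max_x\min_yc_{xy}+v_1-v_n=O_{\mathbb P}(\log n/n).$$
Here we used $\mathbb E(v_1-v_n)=\sum_j1/(j(n-j))$.

Each term of $W_0(T)$ is at most the whole sum, so $TL(\pi)\le r(\pi)/t+\log W_0(T)$. By (14), uniformly in $\pi$,
$$A^2L(\pi)\le O_{\mathbb P}\Big(\frac{(\log n)^2}{nT^2}\Big)\big(r(\pi)+T^3\big)=o_{\mathbb P}(1)\big(r(\pi)+T^3\big).$$

Fix a small $\delta>0$. We have $c_{xy}\le A+r(x,y)$. So, with probability tending to one, all $\pi$ with $r(\pi)\le\delta$ satisfy
$$|r'(\pi)-r(\pi)|\le3KA^2L(\pi)+2K\delta\,r(\pi)\le3K\delta\big(r(\pi)+T^3\big).$$
If $r(\pi)>\delta$, lower each $c_{xy}$ to $(u_x+v_y+(r(x,y)\wedge\delta))^+$ and use the monotonicity of $\phi$. With probability tending to one, this gives for all such $\pi$
$$r'(\pi)\ge(1-2K\delta)\sum_x\big(r(x,\pi(x))\wedge\delta\big)-3KA^2n\ge\delta/2 .$$

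By Theorem 2, the $k$ smallest values of $r$ are $O(T^3)=o(1)$ with probability tending to one. Hence the smallest and the $k$-th smallest values of $r'$ differ from those of $r$ by $O(K\delta T^3)$. Let $\delta\to0$. ∎

## V. Discussion

For exponential costs we have confirmed the quadratic entropy law of [1], including its coefficient. By a diagonal argument, Theorem 1 also covers the order of limits used there, in which $n\to\infty$ comes first. The limiting free energy of [11] is therefore
$$\zeta(2)-\tfrac19\zeta(3)T^3+o(T^3)\qquad(T\to0).$$

The cancellations in the replica expansion have a simple origin. A choice between two partners has zero Bethe entropy, so there is no term linear in $T$. Choices between three partners produce $\zeta(3)$. The factor $1/3$ is the mean square of the fraction of eligible women.

The degeneracy question also receives a precise answer. By (4), for each fixed $a>0$ the best $n^a$ assignments fill a window of width asymptotic to $1.053\ldots(a\log n/n)^{3/2}$.

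The condition $nT^2\to\infty$ cannot be omitted from Theorem 1. Suppose that $\tau=\sqrt n\,T\to0$. Apply (12) with $q=n^{-1/2}$ at the scaled temperature $T/\sqrt\tau$. With probability tending to one, the excited states have total weight at most $1/2$ there, relative to the optimum. At $T$ their weights are raised to the power $1/\sqrt\tau$, so $\Phi\le2^{-1/\sqrt\tau}=o(nT^2)$.

We have not treated bachelors, polygamy, or cost densities that vanish or diverge at zero. For non-exponential costs, the range $\log k=O((\log n)^2)$ is also left open.

## Appendix: The defect of a randomly joined forest

We prove Lemma 4. For a random perfect matching with law $\nu$, let $Y_v$ be the edge covering the vertex $v$, and let $Y_e$ be the indicator of the edge $e$. The marginals $p_v$ at $v$ satisfy $h(p_v)=2\operatorname{Ent}(Y_v)-\sum_{e\ni v}\operatorname{Ent}(Y_e)$. Hence
$$B(\nu)=\sum_v\operatorname{Ent}(Y_v)-\sum_e\operatorname{Ent}(Y_e). \tag{21}$$

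**Reduction to bounded degree.** Let $w$ have degree two and no port, with neighbours $v_1,v_2$. Merge these three vertices into one vertex $v$. Perfect matchings before and after the merger correspond bijectively. The two edges at $w$ record whether $Y_v$ is attached at $v_1$ or at $v_2$. The chain rule therefore gives
$$\operatorname{Ent}(Y_{v_1})+\operatorname{Ent}(Y_{v_2})+\operatorname{Ent}(Y_w)-\operatorname{Ent}(Y_{wv_1})-\operatorname{Ent}(Y_{wv_2})=\operatorname{Ent}(Y_v).$$
So this operation and its inverse preserve $\Delta$, however the ports are joined.

Merge as long as possible. Every remaining vertex then has a port or has at least three forest edges. At most $2m$ vertices have ports, and they include all leaves. Thus at most $4m$ vertices remain. Now use the inverse operation to split vertices of degree above three. We obtain a forest with ports, fixed before the random joining, with at most $Cm$ edges and all degrees at most three.

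**An entropy inequality.** The next step is a local, non-sharp variant of the girth bound of Dong and Jain [15]. Like their proof, it follows the Bethe entropy as the matching is revealed.

Fix $K\ge1$ and a joining. For an edge $e$, let $V_j$ be the set of vertices within distance $j$ of its ends. Call $e$ *good* if $V_K$ induces a tree, and *bad* otherwise.

Reveal the indicators $Y_e$ in any fixed order. At the step for $e$, let $I_v$ and $I_f$ be the mutual informations of $Y_e$ with $Y_v$ and $Y_f$, given the earlier indicators. Put
$$R_e=\sum_vI_v-\sum_fI_f.$$
By (21) and the chain rule, $\sum_eR_e=B(\nu)$. Concavity of $h$ gives $I_v\ge\frac12\sum_{f\ni v}I_f$, so $R_e\ge0$. Also $I_v\ge I_f$ for each $f\ni v$, because $Y_f$ is a function of $Y_v$.

Suppose that $e$ is good and $j<K$. For $v\in V_j$, use $I_v\ge I_f$, where $f$ is the edge leading towards $e$; at the two ends of $e$ take $f=e$. For $v\notin V_j$, use the concavity bound. This gives
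$$R_e\ge I_e-\tfrac12\sum_{f\in\partial V_j}I_f,$$
where $\partial V_j$ is the set of edges with exactly one end in $V_j$. These sets are disjoint. Averaging over $j=0,\dots,K-1$ yields
$$R_e\ge I_e-\frac1{2K}\sum_fI_f.$$

For a bad edge we use $R_e\ge0\ge I_e-\log2$. Summed over all steps, the terms $I_e$ give $\operatorname{Ent}(\nu)$. For each fixed $f$, the terms $I_f$ give $\operatorname{Ent}(Y_f)\le\log2$. Hence
$$\Delta\le Cm/K+\#\{\text{bad edges}\}.$$

Call a cycle *short* if its length is at most $2K+2$. Let $s$ be the largest number of vertex-disjoint short cycles. Every bad edge lies within distance $K$ of a short cycle, and every short cycle meets one of a maximal disjoint family. Since degrees are at most three,
$$\Delta\le Cm/K+C_Ks. \tag{22}$$

**Short cycles.** A short cycle consists of $i$ joining edges, $1\le i\le2K+2$, alternating with short forest paths between ports. There are at most $(C_Km)^i$ candidates for it. Any prescribed $l\le m$ joining edges are present with probability at most $(m-l)!/m!\le(e/m)^l$. Disjoint cycles use distinct joining edges, so
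$$\mathbb E\binom sj\le\frac1{j!}\Big(\sum_{i\le2K+2}(eC_K)^i\Big)^j .$$
Therefore $\mathbb Ee^{\lambda s}=\sum_j(e^\lambda-1)^j\,\mathbb E\binom sj\le C_{K,\lambda}$, uniformly in $m$. Choosing $K\ge C\gamma$ in (22) proves Lemma 4. ∎
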